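\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Ebf}{\mathbf{E}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\fbf}{\mathbf{f}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\hbf}{\mathbf{h}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\Kbb}{\mathbb{K}}
\newcommand{\Wcal}{\mathcal{W}}

\newtheorem{atheorem}{Theorem}[section]
\newtheorem{aprop}{Proposition}[section]
\newtheorem{acorol}{Corollary}[section]
\newtheorem{alemma}{Lemma}
\newtheorem{adef}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\title[A short proof of sparse recovery in fusion frames]{A short proof of local sparse recovery\\ in fusion frames}
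\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aceska, Bouchot and Li recover a signal by estimating its projections onto the subspaces of a fusion frame and fusing the estimates. Their main theorem bounds the error when the partial restricted isometry constants are below $4/\sqrt{41}$. We give a self-contained proof that rests on one elementary bound for an inner product, applied twice. It uses no null space property, no splitting into blocks and no convex decomposition into sparse vectors. It works up to the sharp threshold $1/\sqrt2$ of Cai and Zhang, for real and complex signals, with explicit constants.

For subspaces that are not spanned by coordinate vectors, the original statement needs a correction to the local problems and a precise form of the isometry condition. We supply both, and show by examples that the statement fails without them.
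\end{abstract}

\maketitle

{\bf Keywords}
Compressed sensing; Fusion frame; Restricted isometry property

\section{Problem statement}\label{sec:problem}

Let $\Kbb$ be $\mathbb{R}$ or $\mathbb{C}$. A sensor $\Abf\in\Kbb^{m\times N}$ observes a signal $\xbf\in\Kbb^N$ through $\ybf=\Abf\xbf+\ebf$, with $\|\ebf\|_2\le\eta$. The usual estimate of a sparse signal is a solution of
\begin{equation}\tag{BPDN}\label{eq:bpdn}
\min_{\zbf\in\Kbb^N}\|\zbf\|_1\quad\text{subject to }\|\Abf\zbf-\ybf\|_2\le\eta .
\end{equation}
A fixed sensor can handle only a limited number of nonzero entries. To treat denser signals, Aceska, Bouchot and Li~\cite{ABL} take orthogonal projections $P_1,\dots,P_n$ onto subspaces $W_1,\dots,W_n$ that span $\Kbb^N$, and measure each piece separately:
\begin{equation}\label{eq:meas}
\ybf^{(i)}=\Abf P_i\xbf+\ebf^{(i)},\qquad \|\ebf^{(i)}\|_2\le\eta_i,\qquad 1\le i\le n .
\end{equation}
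Their reconstruction has two steps.
\begin{enumerate}
\item[1)] Compute an estimate $\widehat{\xbf^{(i)}}$ of $P_i\xbf$ from $\ybf^{(i)}$ by sparse recovery.
\item[2)] Return $\widehat\xbf=S^{-1}\sum_i\widehat{\xbf^{(i)}}$, where $S=\sum_iP_i$.
\end{enumerate}
This paper gives a short proof of their error bound for this scheme.

\subsection{Examples}

The basic example in~\cite{ABL} is that of \emph{coordinate projections}: $P_i$ keeps the entries indexed by a set $\Omega_i$ and sets the others to zero. The sets cover $\{1,\dots,N\}$ and may overlap. If the support of $\xbf$ is spread among them, each $P_i\xbf$ can be much sparser than $\xbf$.

In a second example, the $W_i$ are the levels of a wavelet decomposition. Sparsity then refers to a basis of each $W_i$. We treat this case in Section~\ref{sec:dict}.

\subsection{Contributions}

The main theorem of~\cite{ABL} is its Theorem~4.6, a special case of which is announced as Theorem~1.1. We prove the general form in Theorem~\ref{thm:main}, with the hypothesis $\delta_i<4/\sqrt{41}$ relaxed to $\delta_i<1/\sqrt2$. The special case reads as follows.

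\begin{atheorem}\label{thm:intro}
Let $\Wcal=(W_i,P_i)_{i=1}^n$ be a fusion frame for $\Kbb^N$ with lower bound $C$. Let $\Abf$ satisfy the partial RIP of order $2\sbf$ (Definition~\ref{def:prip}) with all constants equal to $\delta<4/\sqrt{41}$. Suppose that $\|P_i\xbf\|_0\le s_i$ for all $i$ and that~\eqref{eq:meas} holds. Let $\widehat{\xbf^{(i)}}$ minimize either $\|\zbf\|_1$ or $\|\zbf\|_0$ among the $\zbf\in W_i$ with $\|\Abf P_i\zbf-\ybf^{(i)}\|_2\le\eta_i$. Then
\[
\|\widehat\xbf-\xbf\|_2\le\frac nC\,\beta\,\max_i\eta_i,
\qquad\text{where}\qquad
\beta=\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}\le\frac{960\sqrt2}{(16-41\delta^2)^2}.
\]
\end{atheorem}

For coordinate projections, our local problems and isometry condition are equivalent to those of~\cite{ABL}. For general subspaces, the minimization over all of $\Kbb^N$ written in~\cite{ABL} can fail even when $\Abf=\Ibf$ and there is no noise. We therefore minimize over $W_i$. Remark~\ref{rmk:conventions} compares the two formulations.

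The idea of the proof is as follows. Let $\hbf$ be a local error and let $T$ index its $s$ largest entries. The standard proofs break the rest of $\hbf$ into sparse pieces and apply the isometry condition to each piece. We leave $\hbf$ whole and pair it with
\[
\gbf=(P_i-P_i\Abf^*\Abf P_i)\hbf_T .
\]
This inner product is controlled by $2s$ entries of $\gbf$: those in $T$ and the $s$ largest outside $T$. The isometry condition bounds all of them at once.

Section~\ref{sec:tools} fixes notation and discusses earlier proofs. Section~\ref{sec:theory} contains the whole argument. Section~\ref{sec:dict} transfers the result to local frames, and Section~\ref{sec:examples} gives the two counterexamples.

\section{General tools and models}\label{sec:tools}

\subsection{Compressed sensing}

A vector $\vbf$ is $s$-sparse if the number $\|\vbf\|_0$ of its nonzero entries is at most $s$. For an index set $T$ with complement $\overline T$, the vector $\vbf_T$ equals $\vbf$ on $T$ and vanishes on $\overline T$. ``Largest entries'' refers to the modulus, with ties broken arbitrarily. If $T$ indexes the $s$ largest entries of $\vbf$, the error of best $s$-term approximation is $\sigma_s(\vbf)_1=\|\vbf_{\overline T}\|_1$.

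The matrix $\Abf$ has the restricted isometry property (RIP) of order $k$ with constant $\delta$ if
\[
(1-\delta)\|\vbf\|_2^2\le\|\Abf\vbf\|_2^2\le(1+\delta)\|\vbf\|_2^2
\qquad\text{for all $k$-sparse }\vbf .
\]
The least such $\delta$ is written $\delta_k$~\cite{CT}. Short proofs of recovery by $\ell^1$ minimization are well known for $\delta_{2s}<1/3$~\cite{FR,BSS} and for $\delta_{2s}<\sqrt2-1$~\cite{Candes}. The condition $\delta_{2s}<4/\sqrt{41}$ is due to Andersson and Str\"omberg~\cite{AS}. Cai and Zhang~\cite{CZ} reached $\delta_{2s}<1/\sqrt2$, and Davies and Gribonval~\cite{DG} had shown that no larger constant works for all $s$. Recent work on sharp thresholds for matrix recovery includes~\cite{MZ,Zhang}.

\subsection{Fusion frames}

The family $\Wcal=(W_i,P_i)_{i=1}^n$ is a fusion frame~\cite{CK} with bounds $0<C\le D$ if
\[
C\|\vbf\|_2^2\le\sum_{i=1}^n\|P_i\vbf\|_2^2\le D\|\vbf\|_2^2\qquad\text{for all }\vbf\in\Kbb^N .
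\]
The middle term equals $\langle S\vbf,\vbf\rangle$. Hence $S$ is invertible and $\|S^{-1}\|_{2\to2}\le1/C$. No other fact about fusion frames is needed.

\subsection{Earlier proofs of recovery}

The fusion step is a triangle inequality, so the work lies in the local estimate. We know of two earlier routes that cover the range $\delta_{2s}<4/\sqrt{41}$.

The route taken in~\cite{ABL} cites~\cite[Theorem~6.13]{FR}. That proof cuts the error into sorted blocks, bounds the cross term of each block, and sums with a refined comparison of the $\ell^1$ and $\ell^2$ norms. The outcome is a robust null space property, which a second argument~\cite[Theorems~4.22 and~4.25]{FR} turns into an error bound.

The route of Cai and Zhang~\cite{CZ} is the closest to ours. They show by induction that a vector with bounded $\ell^1$ and $\ell^\infty$ norms is a convex combination of bounded sparse vectors, a lemma also found by Xu and Xu~\cite{XX}. They insert this combination in a quadratic identity with tuned parameters and solve the resulting quadratic inequality. The method is developed further in~\cite{RV,TG}.

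Our proof needs neither decomposition, has no parameter to tune, and ends with a linear inequality. Its ingredients are classical. Inequality~\eqref{eq:tail} is a discrete bathtub principle (compare~\cite[Theorem~1.14]{LL}). It is the dual form of the lemma of~\cite{CZ,XX}, and in this form it has a direct two-line proof. The cone inequality~\eqref{eq:cone} is standard~\cite{Candes}. Bounds on submatrices of $\Ibf-\Abf^*\Abf$ are the usual tool for thresholding algorithms~\cite{Foucart}, and the large off-support entries of a dual vector are already singled out in~\cite{CT}. The threshold $1/\sqrt2$ and the noise constant $\beta$ are those of~\cite{CZ}. The contribution here is the way these ingredients are combined, which we have not seen elsewhere.

\section{Recovery theory with fusion frames}\label{sec:theory}

The local estimate $\widehat{\xbf^{(i)}}$ is any solution of
\begin{equation}\tag{$\mathcal{P}_{1,\eta}$}\label{eq:local}
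\min_{\zbf\in W_i}\|\zbf\|_1\quad\text{subject to }\|\Abf P_i\zbf-\ybf^{(i)}\|_2\le\eta_i .
\end{equation}
A solution exists, because the feasible set is closed and contains $P_i\xbf$.

\subsection{Signal model and recovery condition}

A sparsity pattern is a tuple $\sbf=(s_1,\dots,s_n)$ of integers with $1\le s_i\le N$. As in~\cite{ABL}, a signal $\xbf$ is $\sbf$-distributed sparse if each $P_i\xbf$ is $s_i$-sparse.

\begin{adef}[Partial RIP]\label{def:prip}
The matrix $\Abf$ satisfies the partial RIP of order $2\sbf$ with respect to $\Wcal$, with constants $\delta_1,\dots,\delta_n\in[0,1)$, if for each $i$ the triple $(P,s,\delta)=(P_i,s_i,\delta_i)$ satisfies
\begin{equation}\label{eq:prip}
(1-\delta)\|P\vbf\|_2^2\le\|\Abf P\vbf\|_2^2\le(1+\delta)\|P\vbf\|_2^2
\qquad\text{for all $2s$-sparse }\vbf\in\Kbb^N .
\end{equation}
\end{adef}

\begin{rmk}\label{rmk:conventions}
Our formulation relates to that of~\cite{ABL} as follows.

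(a) The local problems of~\cite{ABL} range over $\Kbb^N$, and~\cite[Lemma~2]{ABL} asserts that their solutions lie in $W_i$. Any solution that does lie in $W_i$ also solves~\eqref{eq:local}, so our results apply to it. The assertion holds for coordinate projections: if $\zbf\notin W_i$ is feasible, then $P_i\zbf$ is feasible and has strictly smaller $\|\cdot\|_1$ and $\|\cdot\|_0$. It fails for general subspaces (Section~\ref{ssec:ex1}).

(b) Definition~6 of~\cite{ABL} asks, without a formula, that $\Abf$ have the RIP on $W_i$. This could refer to projections of sparse vectors, as in~\eqref{eq:prip}, to vectors that are sparse in an orthonormal basis of $W_i$, or to sparse vectors that lie in $W_i$. The three readings agree for coordinate subspaces with their standard bases. For general subspaces, Theorem~\ref{thm:main} covers the first and Corollary~\ref{cor:dict} the second. The third does not imply recovery by $\ell^1$ minimization (Section~\ref{ssec:ex2}).
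\end{rmk}

\subsection{Recovery in one subspace}

We begin with the bound for an inner product.

\begin{alemma}\label{lem:pair}
Let $T$ index the $s$ largest entries of $\hbf\in\Kbb^N$, and suppose that
\begin{equation}\label{eq:cone}
\|\hbf_{\overline T}\|_1\le\|\hbf_T\|_1+\varepsilon\sqrt s
\end{equation}
for some $\varepsilon\ge0$. Put $R=\sqrt2\,\|\hbf_T\|_2+\varepsilon$. Then for every $\gbf\in\Kbb^N$ there is a set $V\supseteq T$ with $|V|\le2s$ such that
\[
|\langle\hbf,\gbf\rangle|\le R\,\|\gbf_V\|_2 .
\]
\end{alemma}

\begin{proof}
Padding with zeros, we may assume that $N\ge2s$. With $b=\|\hbf_T\|_2+\varepsilon$, the choice of $T$ gives $\|\hbf_{\overline T}\|_\infty\le b/\sqrt s$, and~\eqref{eq:cone} gives $\|\hbf_{\overline T}\|_1\le b\sqrt s$. Let $U$ index the $s$ largest entries of $\gbf$ outside $T$, and let $t=\min_{j\in U}|g_j|$. Since $|g_j|\ge t$ on $U$ and $|g_j|\le t$ on the rest of $\overline T$,
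\begin{equation}\label{eq:tail}
\begin{aligned}
\sum_{j\notin T}|h_j||g_j|
&\le t\,\|\hbf_{\overline T}\|_1+\sum_{j\in U}|h_j|\,(|g_j|-t)\\
&\le\frac b{\sqrt s}\Big(st+\sum_{j\in U}(|g_j|-t)\Big)
=\frac b{\sqrt s}\,\|\gbf_U\|_1\le b\,\|\gbf_U\|_2 .
\end{aligned}
\end{equation}
Set $V=T\cup U$. Adding the terms with $j\in T$ and using the Cauchy--Schwarz inequality,
\[
|\langle\hbf,\gbf\rangle|\le\|\hbf_T\|_2\big(\|\gbf_T\|_2+\|\gbf_U\|_2\big)+\varepsilon\|\gbf_U\|_2\le R\,\|\gbf_V\|_2 .\qedhere
\]
\end{proof}

\begin{aprop}\label{prop:local}
Let $1\le s\le N$, let $P$ be an orthogonal projection on $\Kbb^N$, and let~\eqref{eq:prip} hold with $0\le\delta<1/\sqrt2$. If $\fbf$ and $\zbf$ lie in the range of $P$ and $\|\zbf\|_1\le\|\fbf\|_1$, then
\[
\|\zbf-\fbf\|_2\le\frac1{1-\sqrt2\,\delta}\left(\frac{2\sigma_s(\fbf)_1}{\sqrt s}+\sqrt{2(1+\delta)}\,\|\Abf(\zbf-\fbf)\|_2\right).
\]
\end{aprop}

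\begin{proof}
Put $\hbf=\zbf-\fbf$ and $\varepsilon=2\sigma_s(\fbf)_1/\sqrt s$. Let $J$ and $T$ index the $s$ largest entries of $\fbf$ and $\hbf$, respectively. From
\[
\|\fbf\|_1\ge\|\fbf+\hbf\|_1\ge\|\fbf_J\|_1-\|\hbf_J\|_1+\|\hbf_{\overline J}\|_1-\|\fbf_{\overline J}\|_1
\]
we get $\|\hbf_{\overline J}\|_1\le\|\hbf_J\|_1+\varepsilon\sqrt s$. Replacing $J$ by $T$ can only lower the left side and raise the right side, so~\eqref{eq:cone} holds. Lemma~\ref{lem:pair} with $\gbf=\hbf$ gives $\|\hbf\|_2\le R$. It remains to bound $R$.

The matrix $\Ebf=P-P\Abf^*\Abf P$ is self-adjoint, and~\eqref{eq:prip} gives $|\langle\Ebf\vbf,\vbf\rangle|\le\delta\|\vbf\|_2^2$ for $2s$-sparse $\vbf$. Its principal submatrices of size at most $2s$ therefore have operator norm at most $\delta$. In particular, $\|(\Ebf\hbf_T)_V\|_2\le\delta\|\hbf_T\|_2$ whenever $V\supseteq T$ and $|V|\le2s$. Using $P\hbf=\hbf$, and then~\eqref{eq:prip} and Lemma~\ref{lem:pair} with $\gbf=\Ebf\hbf_T$, we obtain
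\[
\|\hbf_T\|_2^2=\langle\Abf\hbf,\Abf P\hbf_T\rangle+\langle\hbf,\Ebf\hbf_T\rangle
\le\big(\sqrt{1+\delta}\,\|\Abf\hbf\|_2+\delta R\big)\|\hbf_T\|_2 .
\]
Hence
\[
R=\sqrt2\,\|\hbf_T\|_2+\varepsilon\le\sqrt{2(1+\delta)}\,\|\Abf\hbf\|_2+\sqrt2\,\delta R+\varepsilon ,
\]
and solving for $R$ gives the claim.
\end{proof}

\subsection{Recovery in general fusion frames}

The main theorem follows by fusing the local estimates as in~\cite{ABL}. It holds for every signal, and the terms $\sigma_{s_i}(P_i\xbf)_1$ vanish when the signal is $\sbf$-distributed sparse.

\begin{atheorem}\label{thm:main}
Let $\Wcal=(W_i,P_i)_{i=1}^n$ be a fusion frame for $\Kbb^N$ with frame operator $S$ and lower bound $C$. Let $\Abf\in\Kbb^{m\times N}$ satisfy the partial RIP of order $2\sbf$ with constants $\delta_i<1/\sqrt2$. Let $\xbf\in\Kbb^N$ be measured as in~\eqref{eq:meas}, let $\widehat{\xbf^{(i)}}$ solve~\eqref{eq:local}, and put $\widehat\xbf=S^{-1}\sum_i\widehat{\xbf^{(i)}}$. Then
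\begin{equation}\label{eq:main}
\|\widehat\xbf-\xbf\|_2\le\frac1C\sum_{i=1}^n\left(\alpha_i\frac{\sigma_{s_i}(P_i\xbf)_1}{\sqrt{s_i}}+\beta_i\eta_i\right),
\end{equation}
where
\[
\alpha_i=\frac2{1-\sqrt2\,\delta_i},\qquad\beta_i=\frac{2\sqrt{2(1+\delta_i)}}{1-\sqrt2\,\delta_i}.
\]
\end{atheorem}

\begin{proof}
Since $\xbf=S^{-1}\sum_iP_i\xbf$,
\begin{equation}\label{eq:fuse}
\|\widehat\xbf-\xbf\|_2\le\frac1C\sum_{i=1}^n\big\|\widehat{\xbf^{(i)}}-P_i\xbf\big\|_2 .
\end{equation}
In~\eqref{eq:local}, the vector $\fbf=P_i\xbf$ is feasible and $\zbf=\widehat{\xbf^{(i)}}$ is optimal. Thus $\|\zbf\|_1\le\|\fbf\|_1$ and $\|\Abf(\zbf-\fbf)\|_2\le2\eta_i$. Apply Proposition~\ref{prop:local} to each term of~\eqref{eq:fuse}.
\end{proof}

\begin{rmk}
Suppose instead that $\Abf$ has the ordinary RIP of order $2s_i$ with constant $\delta_i<1/\sqrt2$ for each $i$. Then Proposition~\ref{prop:local} applies with $P=\Ibf$. So~\eqref{eq:main} holds for every fusion frame, whether $\widehat{\xbf^{(i)}}$ solves~\eqref{eq:local} or solves~\eqref{eq:bpdn} with data $\ybf^{(i)}$ and $\eta_i$.
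\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
For $\ell^1$ minimization the error bound is~\eqref{eq:main}. For $\ell^0$ minimization, the error $\hbf=\widehat{\xbf^{(i)}}-P_i\xbf$ lies in $W_i$ and is $2s_i$-sparse. Then~\eqref{eq:prip} gives $\|\hbf\|_2\le2\eta_i/\sqrt{1-\delta}\le\beta\eta_i$, and~\eqref{eq:fuse} applies.

To compare the constants, put $u=\sqrt2\,\delta\in[0,1)$. We have $\beta\le4/(1-u)$ and $0<16-41\delta^2\le16(1-u^2)$. On $[0,1]$ the function $(1-u)(1+u)^2$ is largest at $u=1/3$, so
\[
\beta\,(16-41\delta^2)^2\le1024\,(1-u)(1+u)^2\le1024\cdot\frac{32}{27}<960\sqrt2 .\qedhere
\]
\end{proof}

\section{Local sparsity in bases and Parseval frames}\label{sec:dict}

Let the columns of $D_i\in\Kbb^{N\times d_i}$ form a Parseval frame for $W_i$, that is, $D_iD_i^*=P_i$. An orthonormal basis of $W_i$ is an example. The natural hypothesis is now the D-RIP of Cand\`es, Eldar, Needell and Randall~\cite{CENR}. For a single frame, Baker~\cite{Baker} obtained the threshold $2/3$, and Zhang and Li~\cite{ZL} obtained $1/\sqrt2$. Since Proposition~\ref{prop:local} allows any orthogonal projection, a change of variables gives this case too.

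\begin{acorol}\label{cor:dict}
Let $\Wcal$ be a fusion frame with lower bound $C$ and local Parseval frames $D_i$. Let $1\le s_i\le d_i$ and $0\le\delta_i<1/\sqrt2$, and suppose that
\[
(1-\delta_i)\|D_i\vbf\|_2^2\le\|\Abf D_i\vbf\|_2^2\le(1+\delta_i)\|D_i\vbf\|_2^2
\qquad\text{for all $2s_i$-sparse }\vbf\in\Kbb^{d_i}.
\]
If the objective in~\eqref{eq:local} is replaced by $\|D_i^*\zbf\|_1$, then~\eqref{eq:main} holds with $\sigma_{s_i}(D_i^*P_i\xbf)_1$ in place of $\sigma_{s_i}(P_i\xbf)_1$.
\end{acorol}

\begin{proof}
The map $D_i^*$ is an isometry on $W_i$, and $Q=D_i^*D_i$ is the orthogonal projection onto its range. Moreover $D_iQ=D_i$ and $\|Q\vbf\|_2=\|D_i\vbf\|_2$. The hypothesis is therefore~\eqref{eq:prip} for the matrix $\Abf D_i$ and the projection $Q$ on $\Kbb^{d_i}$. Apply Proposition~\ref{prop:local} to $\fbf=D_i^*P_i\xbf$ and $\zbf=D_i^*\widehat{\xbf^{(i)}}$. These satisfy $\|\zbf\|_1\le\|\fbf\|_1$ and
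\[
\|\zbf-\fbf\|_2=\big\|\widehat{\xbf^{(i)}}-P_i\xbf\big\|_2,\qquad
\|\Abf D_i(\zbf-\fbf)\|_2=\big\|\Abf\big(\widehat{\xbf^{(i)}}-P_i\xbf\big)\big\|_2\le2\eta_i .
\]
The result follows from~\eqref{eq:fuse}.
\end{proof}

\section{Examples}\label{sec:examples}

Two examples justify Remark~\ref{rmk:conventions}. In both, $N=4$, $n=2$, $W_2=W_1^\perp$, $\xbf\in W_1$ and $\eta_1=\eta_2=0$. Thus $S=\Ibf$ and $\widehat{\xbf^{(2)}}=0$, so that $\widehat\xbf=\widehat{\xbf^{(1)}}$. The signal is distributed sparse, so a bound of the form~\eqref{eq:main} would force $\widehat\xbf=\xbf$.

\subsection{Minimizing outside the subspace}\label{ssec:ex1}

Take $\Abf=\Ibf$, which satisfies every form of the RIP. Let $\xbf=(2,1,0,0)$, $W_1=\operatorname{span}\{\xbf\}$ and $\sbf=(2,2)$. If $\zbf$ ranges over $\Kbb^4$, the constraint $\Abf P_1\zbf=\ybf^{(1)}$ says that $2z_1+z_2=5$. The feasible vector $(5/2,0,0,0)$ is sparser than $\xbf$ and has smaller $\ell^1$ norm. Hence $\widehat\xbf\ne\xbf$ for both $\ell^0$ and $\ell^1$ minimization.

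\subsection{Testing only the sparse vectors of the subspace}\label{ssec:ex2}

Let $\xbf=(1,0,0,0)$, $\vbf=\frac14(0,1,1,1)$, $W_1=\operatorname{span}\{\xbf,\vbf\}$ and $\sbf=(1,1)$. Define $\Abf$ by $\Abf\xbf=\Abf\vbf=\xbf$, with $\Abf$ the identity on $W_2$. The only $2$-sparse vectors in $W_1$ are the multiples of $\xbf$. So $\Abf$ preserves the norm of every $2$-sparse vector that lies in $W_1$ or $W_2$. Yet $\vbf\in W_1$ is feasible for the first local problem, and $\|\vbf\|_1=3/4<\|\xbf\|_1$. Hence $\widehat\xbf\ne\xbf$, whether the $\ell^1$ norm is minimized over $W_1$ or over $\Kbb^4$.

\section{Conclusion}

The recovery theorem of Aceska, Bouchot and Li follows from Lemma~\ref{lem:pair}, applied once to the local error itself and once to the image of its largest entries under $P_i-P_i\Abf^*\Abf P_i$. The threshold $1/\sqrt2$ comes from the inequality $\|\gbf_T\|_2+\|\gbf_U\|_2\le\sqrt2\,\|\gbf_{T\cup U}\|_2$. With $n=1$ and $P_1=\Ibf$, the argument is also a short proof of the theorem of Cai and Zhang for $\delta_{2s}$.

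\end{document}
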